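# On the Range of Validity of the Gaussian Approximation to the Resolution Probability of Maximum Likelihood DoA Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolution probability of a Maximum Likelihood (ML) Direction of Arrival (DoA) estimator is the probability that its cost is lower at the true DoAs than at $L$ competing points. For fixed $L$, Mestre and Vallet showed that the conditional and unconditional ML costs are asymptotically Gaussian. They conjectured that the resulting formula for this probability remains valid when $L$ grows. This paper determines how fast $L$ may grow. We assume Gaussian observations with a well conditioned covariance, numbers of antennas and sources proportional to the number $N$ of snapshots, a ratio of sources to snapshots away from one, and the pairwise form of their nondegeneracy condition. The error of the formula is then $O(N^{-1}\log L+N^{-1/6})$ for every array, and the first term cannot be improved. For a uniform linear array and a suitable finite search set of $e^{rN}$ points, the formula overestimates the resolution probability by an amount that stays positive for every $r>0$ and is arbitrarily close to one for large $r$. The missing term is identified in closed form. Without the nondegeneracy condition, the conjecture fails for the unconditional method with a single source and the usual search interval.

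**Index Terms.** Conditional ML, unconditional ML, DoA estimation, threshold region, high dimensional Gaussian approximation.

## I. Introduction

Maximum Likelihood (ML) estimators of the directions of arrival (DoA) of several sources minimize a cost function with many local minima. The conditional version (CML) treats the signals as deterministic, and the unconditional one (UML) treats them as Gaussian. Their small error behavior is well understood, both for large samples [2] and for high signal to noise ratio [3]. In the threshold region, however, the error is dominated by the realizations in which a wrong local minimum is the lowest.

The method of interval errors [4], [5] describes these realizations through the resolution probability. This is the probability that the true DoAs have a lower cost than each of the other $L$ local minima of the deterministic cost. Mestre and Vallet [1] studied it when the number of antennas $M$ and the number of snapshots $N$ grow together. They proved a joint central limit theorem for the costs at a fixed number of points, which gives a Gaussian formula for the resolution probability. At the end of their Section II, they observed that $L$ may increase with $M$, and conjectured that the formula remains valid for well behaved arrays.

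Gaussian approximation in growing dimension has been studied intensively since [6]. For sums of $n$ independent vectors, skewness in general restricts it to $\log L=o(n^{1/3})$ [7]; see [8], [9] for recent sharp results. The CML cost is such a sum with $n=N$. Even if every entry of the data matrix counted as a sample, this barrier would lie at $N^{2/3}$. The Stein kernel bound of [10] also applies to nonlinear statistics, and together with the estimates of Section III it reaches $\log L=o(N^{2/5})$. The sharper bound of [7] needs a nonsingular covariance matrix, which for CML excludes $L>M^2$.

We show that, when the number of sources is proportional to $N$ and the competing subspaces are pairwise separated, the boundary lies at $\log L\asymp N$. The formula is correct for all subexponential families. At every exponential rate there is a family for which it is wrong, on a uniform linear array (ULA). A second example shows that separation cannot simply be dropped.

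The proofs use the smooth maximum of Chatterjee [11] and the comparison method of Nourdin, Peccati and Viens [12]. The concentration of Stein kernels for spectral statistics comes from [13], and the use of a common factor for anti-concentration appears in [14]. Two further ingredients give the sharp range. The kernel is controlled in relative terms, and its deviation from the covariance is evaluated at the competitors that nearly attain the minimum.

Section II states the results. Sections III and IV prove the upper and lower bounds, and Section V concludes. Auxiliary proofs are given in the appendices.

## II. ML Cost Functions and Main Results

### A. The Gaussian formula

Let $\mathbf Y=\mathbf R^{1/2}\mathbf X$, where $\mathbf X$ is $M\times N$ with i.i.d. $\mathcal{CN}(0,1)$ entries, and let $\hat{\mathbf R}=\mathbf Y\mathbf Y^H/N$. There are $K<M$ sources, with DoA vector $\theta_0$, and $L$ deterministic competitors $\theta_1,\dots,\theta_L$. Let $\mathbf P_\ell=\mathbf U_\ell\mathbf U_\ell^H$ be the rank $K$ projector onto the steering vectors of $\theta_\ell$, where $\mathbf U_\ell^H\mathbf U_\ell=\mathbf I_K$. Put $\mathbf P_\ell^\perp=\mathbf I-\mathbf P_\ell$, $\tilde K=\min(K,N)$ and $\tilde M=M-\tilde K$. The two costs of [1], multiplied by $M$, are

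$$J_\ell^C=\operatorname{tr}[\mathbf P_\ell^\perp\hat{\mathbf R}],\qquad J_\ell^U=\tilde M\log\frac{J_\ell^C}{\tilde M}+\mathcal L_\ell,\qquad \mathcal L_\ell=\log\operatorname{pdet}(\mathbf P_\ell\hat{\mathbf R}\mathbf P_\ell),$$

where $\operatorname{pdet}$ is the product of the positive eigenvalues. Define

$$\mathbf D_\ell=\mathbf U_\ell^H\mathbf R^{1/2},\quad \boldsymbol\Lambda_\ell=\mathbf D_\ell\mathbf D_\ell^H,\quad \boldsymbol\Pi_\ell=\mathbf R^{1/2}\mathbf P_\ell^\perp\mathbf R^{1/2},\quad \mathbf Q_\ell=\mathbf D_\ell^H(\boldsymbol\Lambda_\ell+\tau_\ell\mathbf I)^{-1}\mathbf D_\ell .$$

Here $\tau_\ell=0$ if $K<N$, and $\tau_\ell>0$ is determined by $\operatorname{tr}\mathbf Q_\ell=N$ if $K>N$. With $\sigma_\ell^2=\operatorname{tr}\boldsymbol\Pi_\ell/\tilde M$, the deterministic equivalents of [1] are $\bar J_\ell^C=\operatorname{tr}\boldsymbol\Pi_\ell$ and $\bar J_\ell^U=\tilde M\log\sigma_\ell^2+\bar{\mathcal L}_\ell$, where

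$$\bar{\mathcal L}_\ell=\begin{cases}\log\det\boldsymbol\Lambda_\ell+(N-K)\log\frac N{N-K}-K,&K<N,\\[2pt] \log\det(\boldsymbol\Lambda_\ell+\tau_\ell\mathbf I)-(K-N)\log\tau_\ell-N,&K>N.\end{cases}$$

With $x_{\ell m}=N^{-1}\operatorname{tr}[\mathbf Q_\ell\mathbf Q_m]$, the covariances of [1] are $\Gamma^C_{\ell m}=N^{-1}\operatorname{tr}[\boldsymbol\Pi_\ell\boldsymbol\Pi_m]$ and

$$\Gamma^U_{\ell m}=\frac1N\operatorname{tr}\Big[\Big(\frac{\boldsymbol\Pi_\ell}{\sigma_\ell^2}+\mathbf Q_\ell\Big)\Big(\frac{\boldsymbol\Pi_m}{\sigma_m^2}+\mathbf Q_m\Big)\Big]-x_{\ell m}-\log(1-x_{\ell m}).\tag{1}$$

Superscripts are omitted in statements that hold for both methods. For $(\xi_0,\dots,\xi_L)\sim\mathcal N(0,\Gamma)$, set

$$P_{res}=\mathbb P[J_\ell>J_0\ \ \forall\ell\ge1],\qquad P_G(s)=\mathbb P[\bar J_\ell+\xi_\ell>\bar J_0+\xi_0+s\ \ \forall\ell\ge1].$$

The formula proposed in [1] is $P_{res}\approx P_G(0)$.

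### B. Subexponentially many competitors

Fix $\nu\in(0,1)$ and consider the following assumptions.

**(A1)** $\nu\mathbf I\le\mathbf R\le\nu^{-1}\mathbf I$, $M\le N/\nu$ and $|K-N|\ge\nu N$.

**(A2)** $\|\mathbf P_\ell-\mathbf P_m\|_F^2\ge\nu N$ for $0\le\ell<m\le L$.

Assumption (As5) of [1] requires the smallest eigenvalue of the matrix $(N^{-1}\operatorname{tr}[\mathbf P_\ell^\perp\mathbf P_m^\perp])_{\ell,m}$ to be bounded away from zero. Our (A2) follows from this requirement for pairs of points. It implies $\min(K,M-K)\ge\nu N/2$.

**Theorem 1.** *Under (A1) and (A2), there is a constant $C$, depending only on $\nu$, such that for both methods*

$$|P_{res}-P_G(0)|\le C\Big(\frac{\log L}{N}+N^{-1/6}\Big).$$

*Proof:* See Section III. ∎

The conjecture therefore holds, for any array geometry, under (A1) and (A2) with $L=e^{o(N)}$.

### C. Exponentially many competitors

Consider a ULA with steering vector $\mathbf a(\theta)=M^{-1/2}(1,e^{\mathrm i\theta},\dots,e^{\mathrm i(M-1)\theta})^T$. The steering vectors at the grid points $-\pi+(2i-1)\pi/M$, $1\le i\le M$, are orthonormal. In the *grid scenario*, uncorrelated sources of power $p$ occupy a set $S_0$ of $K$ grid points, so that $\mathbf R=\mathbf I+p\mathbf P_0$. The competitors are $K$-subsets $S_1,\dots,S_L$ of the remaining grid points. If the search domain is $\{\theta_0,\dots,\theta_L\}$, each competitor is a local minimum, and $P_{res}$ is exactly the probability of correct estimation.

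For $K/N\to\kappa$, define positive constants $k_2,k_3$ by the following table, and put $\chi=k_3/(3k_2)$.

| Method | $k_2$ | $k_3$ |
|---|---|---|
| CML | $\kappa$ | $2\kappa$ |
| UML, $\kappa<1$ | $-\kappa-\log(1-\kappa)$ | $\kappa^2/(1-\kappa)$ |
| UML, $\kappa>1$ | $\kappa-2-\log(1-1/\kappa)$ | $2\kappa-3+1/(\kappa^2-\kappa)$ |

**Theorem 2.** *Fix $\kappa\in(0,\infty)\setminus\{1\}$, $r_0>0$ and $\delta\in(0,1)$. There is an integer $b$ with the following property. Let $K=\lfloor\kappa N\rfloor$, $M=bK$ and $0<r\le r_0$. For large $N$, the grid scenario contains $L=\lceil e^{rN}\rceil$ competitors such that, for both methods and every sequence of powers $p\to0$,*

$$P_G\big((1+\delta)\chi r\big)-o(1)\le P_{res}\le P_G\big((1-\delta)\chi r\big)+o(1).$$

*These competitors satisfy (A1) and (A2) with $\nu$ depending only on $\kappa$ and $b$. Moreover, if $\delta\le1/2$, then for each method there is a sequence $p\to0$ of positive powers such that, for all large $N$,*

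$$P_G(0)-P_{res}\ge2\Phi\Big(\frac{\chi r}{7\sqrt{k_2}}\Big)-1,\tag{2}$$

*where $\Phi$ is the standard normal distribution function.*

*Proof:* See Section IV. ∎

For small $r$, the right side of (2) is of order $r\sim N^{-1}\log L$, with $\nu$ fixed. Hence the first term of Theorem 1 is optimal. For large $r$, and correspondingly large $b$, the formula predicts almost certain resolution while the estimator almost certainly fails.

In these examples the formula overstates every cost margin by approximately $\chi N^{-1}\log L$. One has $\chi=2/3$ for CML. For UML, $\chi\approx0.86$ at $\kappa=1/2$, and $\chi\to\infty$ as $\kappa\to1$.

Exponential growth of $L$ also occurs on the continuous domain used in [1]. That domain, denoted $\Theta_K$, consists of the ordered angles in $[-\pi+\varepsilon,\pi-\varepsilon]$ with gaps of at least $\varepsilon$.

**Proposition 1.** *In the grid scenario with $K<N$, $M\ge2K$, $p>0$ and $\varepsilon<\pi/M$, all $\binom{M-K}{K}$ possible competitors are strict local minima of $\bar J^U$ on $\Theta_K$.*

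*Proof:* See Appendix D. ∎

### D. The role of separation

The next example satisfies (A1), and also (As1)–(As4) of [1], but not (A2).

**Proposition 2.** *Consider a ULA with $M=N$ and a single source at $\theta_0=0$, with $\mathbf R=\mathbf I+p\,\mathbf a(0)\mathbf a(0)^H$ and $p=\sqrt{(\log N)/N}$. Fix $0<\varepsilon<\pi/2$, and take as competitors all the other local minima of $\bar J^U$ on $\Theta_1$. Then, for UML, $P_{res}\to0$ whereas $P_G(0)\to1$.*

*Proof:* See Appendix D. ∎

Both propositions rely on the fact that $J^U$ does not force the estimated source covariance to be positive semidefinite. Spurious solutions caused by this omission were reported in [15].

## III. Proof of Theorem 1

In this section, $c$ and $C$ denote positive constants depending only on $\nu$. We may assume that $N$ is large and that $\log L\le N$.

Equip the $M\times N$ complex matrices with the real inner product $\langle\mathbf A,\mathbf B\rangle=\operatorname{Re}\operatorname{tr}[\mathbf A^H\mathbf B]$, and write $\|\cdot\|$ for the spectral norm. Call a smooth real function $F$ of $\mathbf X$ *regular* if

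$$\|\partial^j\nabla F(\mathbf X)[\mathbf E_1,\dots,\mathbf E_j]\|\le C_jN^{-(j+1)/2}\|\mathbf E_1\|\cdots\|\mathbf E_j\|,\qquad j\ge0,$$

with constants independent of $\mathbf X$, $N$ and any index carried by $F$. Let $\mathbf X_t=t\mathbf X+\sqrt{1-t^2}\,\mathbf X'$, where $\mathbf X'$ is an independent copy of $\mathbf X$. The Stein kernel is

$$T(F,G)=\frac12\int_0^1\big\langle\mathbb E_{\mathbf X'}\nabla F(\mathbf X_t),\nabla G(\mathbf X)\big\rangle\,dt .$$

The Gaussian covariance identity [12], [13] states that $\operatorname{Cov}(F,G)=\mathbb E\,T(F,G)$. By the chain rule,

$$\operatorname{Cov}\big(F,\psi(G_1,\dots,G_n)\big)=\sum_i\mathbb E[T(F,G_i)\,\partial_i\psi].\tag{3}$$

**Lemma 1.** *The following statements hold with constants independent of $M$.*

*(i) If $\|\mathbf D\|\le C$ and $f\in C_c^\infty(\mathbb R)$, then $\operatorname{tr}f(N^{-1}\mathbf X^H\mathbf D^H\mathbf D\mathbf X)$ is regular.*

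*(ii) If $F$ and $G$ are regular, so is $N\,T(F,G)$. So is $Nh(F/N)$, provided that each derivative of $h$ is bounded on the range of $F/N$.*

*(iii) For regular $F,G$ and $y>0$,*

$$\mathbb P[|F-\mathbb EF|>y]\le2e^{-cy^2},\qquad \mathbb P[|T(F,G)-\operatorname{Cov}(F,G)|>y]\le2e^{-cN^2y^2}.$$

*(iv) Let $F$ be a centered regular function plus an independent centered Gaussian variable, with $\operatorname{Var}F\le s^2$ and $c\le s^2\le C$. Then $\mathbb P[F\ge y]\le\exp(-(1-o(1))y^2/(2s^2))$ for $0\le y\le C\sqrt N$.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *For each $A>0$ and all large $N$, there are regular functions $\tilde J_\ell$, with constants depending on $\nu$ and $A$, such that $\mathbb P[\tilde J_\ell\ne J_\ell]\le e^{-AN}$. Both $J$ and $\tilde J$ have means $\bar J_\ell+O(1/N)$ and covariances $\Gamma_{\ell m}+O(1/N)$. Furthermore,*

$$J^U_\ell-\mathbb EJ^U_\ell=\sigma_\ell^{-2}(J^C_\ell-\mathbb EJ^C_\ell)+\mathcal L_\ell-\mathbb E\mathcal L_\ell+O_{L^2}(1/N).\tag{4}$$

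*Proof:* See Appendix B. ∎

**Lemma 3.** *One has $\operatorname{Var}(\xi_\ell-\xi_m)\ge c$ for $\ell\ne m$, and $|P_G(s)-P_G(s')|\le C|s-s'|$.*

*Proof:* See Appendix C. ∎

Both theorems rest on one interpolation. Let $V_1,\dots,V_L$ be centered and regular, with $\log L\le CN$. Let $\Xi\sim\mathcal N(0,\Sigma)$ be an independent vector with bounded variances, and let $\mu\in\mathbb R^L$. Put

$$\hat d_{\ell m}=T(V_\ell-V_m,V_\ell-V_m),\qquad d_{\ell m}=\operatorname{Var}(\Xi_\ell-\Xi_m).$$

For a continuous function $\gamma$ on $[0,1]$, define

$$W^t=\sqrt t\,V+\sqrt{w(t)}\,\Xi-\mu,\qquad w(t)=\int_t^1(1+\gamma(s))\,ds .$$

An index $\ell$ is *extremal* at time $t$ if $W^t_\ell\ge\max W^t-1$.

**Lemma 4.** *Let $1/N\le\rho\le1/2$ and $|\gamma|\le\rho$. Suppose that for each $t$, with probability at least $1-N^{-10}$:*

*(a) $|T(V_\ell,V_m)-\Sigma_{\ell m}|\le\rho$ for all $\ell,m$;*

*(b) $\hat d_{\ell m}\ge(1+\gamma(t))d_{\ell m}$ for all extremal $\ell,m$.*

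*Then, with $h=\rho^{1/3}$,*

$$\mathbb P[\max W^1<0]\le\mathbb P[\max W^0<2h]+Ch .$$

*If the inequality in (b) is reversed, then $\mathbb P[\max W^1<0]\ge\mathbb P[\max W^0<-2h]-Ch$.*

*Proof:* Let $\beta=N^3$ and $f(y)=\beta^{-1}\log\sum_\ell e^{\beta y_\ell}$, so that $0\le f-\max\le h$. The numbers $\pi_\ell=\partial_\ell f(W^t)$ form a probability vector. For smooth $\varphi$, (3) and Gaussian integration by parts give

$$\begin{aligned}\frac d{dt}\mathbb E\varphi(f(W^t))={}&\frac12\mathbb E\Big[\varphi''\sum_{\ell,m}\pi_\ell\pi_m\big(T(V_\ell,V_m)-(1+\gamma)\Sigma_{\ell m}\big)\Big]\\&+\frac\beta4\mathbb E\Big[\varphi'\sum_{\ell,m}\pi_\ell\pi_m\big(\hat d_{\ell m}-(1+\gamma)d_{\ell m}\big)\Big].\end{aligned}\tag{5}$$

Let $\varphi$ decrease from $1$ to $0$ on $[h,2h]$, with $|\varphi'|\le C/h$ and $|\varphi''|\le C/h^2$. The kernels are bounded, so the exceptional event contributes $O(N^{-6})$. Outside that event, the first term is at most $C\rho/h^2=Ch$. In the second term, the extremal pairs contribute a nonpositive amount, and the other pairs have total weight at most $2Le^{-\beta}$. Integration over $t$ proves the first claim. For the second, let $\varphi$ decrease on $[-h,0]$. ∎

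To prove Theorem 1, take $A=2$ in Lemma 2 and set

$$\mu_\ell=\mathbb E[\tilde J_\ell-\tilde J_0],\qquad V_\ell=\tilde J_0-\tilde J_\ell+\mu_\ell,\qquad \Xi_\ell=\xi_0-\xi_\ell .$$

Then $P_{res}=\mathbb P[\max W^1<0]+O(e^{-N})$ and $\mu_\ell=\bar J_\ell-\bar J_0+O(1/N)$. Write $\lambda=\log(LN)$. By Lemmas 1(iii) and 2 and a union bound, with probability at least $1-N^{-10}$,

$$\max_{\ell,m}|T(V_\ell,V_m)-\Sigma_{\ell m}|\le C\sqrt\lambda/N .$$

By Lemma 3 this is also a relative bound: $|\hat d_{\ell m}-d_{\ell m}|\le\rho\,d_{\ell m}$ with $\rho=C'\sqrt\lambda/N$. Hence Lemma 4 applies with $\gamma\equiv-\rho$, and its reversed form applies with $\gamma\equiv\rho$. In both cases, with probability at least $1-1/N$,

$$|\max W^0-\max(\Xi-\mu)|\le\rho\max_\ell|\Xi_\ell|\le C\lambda/N .$$

The Lipschitz bound of Lemma 3 now gives $|P_{res}-P_G(0)|\le C(\lambda/N+\rho^{1/3})$. Since $\rho\le CN^{-1/2}$, the theorem follows.

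## IV. Proof of Theorem 2

For independent competitors, the shift $\chi r$ would follow from Cramér's expansion. However, exponentially many subsets of the grid must overlap. Correlations of size $\eta$ can move the lowest cost by order $\eta\sqrt N$, far more than the shift we need to measure. We therefore interpolate directly towards the correlated Gaussian vector.

Let $\eta\in(0,1/3)$ be small; it will be fixed at the end. In this section, $C$ and the constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $\kappa$ and $r_0$. Terms $o(1)$ and $O(1/N)$, and the rates of exponentially small probabilities, may depend on all the parameters.

### A. Construction and reduction

Among the $K$-subsets of the $M-K$ free grid points, the fraction meeting a given one in more than $\eta K$ points is at most $2^K(b-1)^{-\eta K}$. Choose $b\ge1/\eta$ so that this fraction is below $e^{-2r_0N}$. Greedy selection gives $L$ sets with

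$$|S_\ell\cap S_m|\le\eta K,\qquad \ell\ne m.\tag{6}$$

Thus $\|\mathbf P_\ell-\mathbf P_m\|_F^2\ge K$, and (A1) and (A2) hold.

Express $\mathbf X$ in the basis of grid steering vectors, and let $\mathbf X_S$ consist of the rows in $S$. Put $e(S)=N^{-1}\|\mathbf X_S\|_F^2-|S|$, $e_\ell=e(S_\ell)$, $e_c=e(S_0^c)$ and $M_p=M-K+pK$. Then

$$J_0^C=M_0+e_c,\qquad J_\ell^C=M_p+e_c+(1+p)e_0-e_\ell\quad(\ell\ge1).$$

The margin $\mu=\bar J_\ell-\bar J_0$ does not depend on $\ell$. It equals $pK$ for CML and $\tilde M\log(M_p/M_0)-\tilde K\log(1+p)$ for UML. For $0\le\ell\le L$, define

$$H_\ell^C=e_\ell,\qquad H_\ell^U=-\tilde M\log(1-e_\ell/M_p)-\log\operatorname{pdet}(N^{-1}\mathbf X_{S_\ell}\mathbf X_{S_\ell}^H).$$

In probability, $e_0$ and $e_c$ are $O(1)$ and $\max_\ell|e_\ell|=O(\sqrt N)$. Expanding the logarithms in $e_0$ and $e_c$ only, and using $p\to0$, we obtain

$$\max_{\ell\ge1}|J_0-J_\ell-(H_\ell-H_0-\mu)|\to0\quad\text{in probability}.\tag{7}$$

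Regularize $e_\ell$ and the log-determinant with the cut-offs of Appendix B, taking $A=r_0+1$. For a $K\times N$ matrix these cut-offs depend only on $\kappa$ and $r_0$. From now on, $H_\ell$ denotes the regularized and centered function; (7) is unaffected.

On bounded intervals, the function $y\mapsto-(\tilde M/N)\log(1-Ny/M_p)-y$ has all its derivatives $O(1/b)$. By Lemma 1(ii), $H^U_\ell$ is therefore the regularized and centered version of

$$e_\ell-\log\operatorname{pdet}(N^{-1}\mathbf X_{S_\ell}\mathbf X_{S_\ell}^H)\tag{8}$$

plus $1/b$ times a regular function. In particular, its regularity constants do not depend on $b$.

Set $V_\ell=H_\ell-H_0$ and $\Xi_\ell=\xi_0-\xi_\ell$. Apply (4), and linearize $H_\ell^U$ in the same way. For $\ell,m\ge1$, this gives $J_m-J_\ell=H_\ell-H_m+O_{L^2}(1/N)$ and $J_0-J_\ell+\mu=V_\ell+o_{L^2}(1)$. Hence, by Lemma 2, uniformly in $\ell,m$,

$$d_{\ell m}=\operatorname{Var}(H_\ell-H_m)+O(1/N),\qquad \Sigma_{\ell m}=\operatorname{Cov}(V_\ell,V_m)+o(1).\tag{9}$$

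By Lemma 1(iii), condition (a) of Lemma 4 holds with some $\rho=o(1)$.

### B. Second and third order moments

For CML, $N(e_\ell+K)$ is, before regularization, a Gamma variable of shape $KN$. For UML, let $n=\min(K,N)$ and $n'=\max(K,N)$. By the complex Wishart density, the cumulant generating function of (8) is, up to a linear term,

$$z\mapsto\sum_{j=n'-n+1}^{n'}\log\frac{\Gamma(j-z)}{\Gamma(j)}-n(n'-z)\log(1-z/N),$$

where $\Gamma(\cdot)$ is Euler's function. Its second and third derivatives at zero are

$$\log\frac{n'}{n'-n}+\frac{nn'}{N^2}-\frac{2n}N+O(N^{-1}),\qquad \frac1{n'-n}-\frac1{n'}+\frac{2nn'}{N^3}-\frac{3n}{N^2}+O(N^{-2}).$$

In all cases the variance tends to $k_2$, and $N$ times the third cumulant tends to $k_3$. The cut-offs change these moments by exponentially small amounts.

We claim that, for $\ell\ne m$ and all $i$,

$$\begin{aligned}\operatorname{Cov}(H_\ell,H_i)&=k_2\,1_{i=\ell}+O(\eta),\\ \operatorname{Cov}(N\,T(H_\ell,H_\ell),H_i)&=\tfrac12k_3\,1_{i=\ell}+O(\eta),\\ \operatorname{Cov}(N\,T(H_\ell,H_m),H_i)&=O(\eta).\end{aligned}\tag{10}$$

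Consider the first two lines with $i=\ell$. By (3), $\mathbb EH_\ell^3=2\operatorname{Cov}(T(H_\ell,H_\ell),H_\ell)$. The left sides are multilinear and bounded on regular functions, so the perturbation of size $1/b$ contributes $O(\eta)$.

The other cases use the following observation. Two matrices supported on row sets with at most $\eta K$ common elements satisfy $|\langle\mathbf A,\mathbf B\rangle|\le\eta K\|\mathbf A\|\|\mathbf B\|$. Applied to gradients in the covariance identity, this proves the first two lines for $i\ne\ell$.

By symmetry of the Hessian, the third covariance is an average of terms $N\langle\nabla H_m,\partial\nabla H_\ell[\nabla H_i]\rangle$ and of the terms with $\ell,m$ exchanged, evaluated at various arguments and with bounded weights. The two factors are supported on the rows $S_m$ and $S_\ell$. Their norms are $O(N^{-1/2})$ and $O(N^{-3/2})$, so each term is $O(\eta)$. This proves (10).

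### C. The kernel at extremal pairs

Let $u=\sqrt{2k_2\log L}$. By (9) and (10), $d_{\ell m}=2k_2+O(\eta)$ for $\ell\ne m$. Compare $\Xi$ with independent Gaussian variables by the Sudakov–Fernique inequality [11], and apply Gaussian concentration [16]. We obtain, in mean and with probability tending to one,

$$\max\Xi=(1+O(\eta))u.\tag{11}$$

**Lemma 5.** *Let $|\gamma|\le N^{-1/4}$. For each $t$, outside an event of exponentially small probability (uniformly in $t$), all extremal indices $\ell\ne m$ satisfy*

$$\frac{\hat d_{\ell m}}{d_{\ell m}}=1+\Big(\frac{\sqrt t\,k_3}{2k_2^2}+O(\sqrt\eta)\Big)\frac uN .$$

*Proof:* Let $Z_\ell=W^t_\ell-L^{-1}\sum_{i\ge1}W^t_i$. This subtraction removes $\mu$ and $H_0$.

We first bound $\max Z$ from below. By Lemma 1(iii) and (9), $\hat d_{\ell m}\ge(1-N^{-1/4})d_{\ell m}$ for all pairs, outside an exponentially unlikely event. Use Jensen's inequality, and then (5) with $\varphi(y)=y$ and with $\gamma$ replaced by $-N^{-1/4}$:

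$$\mathbb E\max Z\ge\mathbb E\max\Big(\sqrt t\,V+\sqrt{(1-t)(1-N^{-1/4})}\,\Xi\Big)\ge\sqrt{1-N^{-1/4}}\;\mathbb E\max\Xi-o(1).$$

By (11) and Gaussian concentration, outside an exponentially unlikely event all extremal pairs satisfy

$$Z_\ell+Z_m\ge2u-C\eta u.\tag{12}$$

Next, $\Delta_{\ell m}=N(\hat d_{\ell m}-\mathbb E\hat d_{\ell m})$ is regular by Lemma 1(ii). The covariances of the recentered Gaussian vector are determined by the $d_{\ell m}$, and $t+w(t)=1+o(1)$. Hence (9) and (10) give, for $\ell\ne m$,

$$\operatorname{Var}(Z_\ell+Z_m)=2k_2+O(\eta),\qquad \operatorname{Cov}(Z_\ell+Z_m,\Delta_{\ell m})=\sqrt t\,k_3+O(\eta).$$

The variables $Z_\ell+Z_m\pm\sqrt\eta\,\Delta_{\ell m}$ thus have variances at most $s_\pm^2=2k_2\pm2\sqrt{\eta t}\,k_3+C\eta$. Apply Lemma 1(iv) at the level $\sqrt{4(s_\pm^2+\eta)\log L}$ and sum over the pairs. Outside an exponentially unlikely event, all $\ell\ne m$ satisfy

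$$Z_\ell+Z_m\pm\sqrt\eta\,\Delta_{\ell m}\le2u\pm\frac{\sqrt{\eta t}\,k_3}{k_2}u+C\eta u .$$

Subtracting (12), for both signs, shows that $\Delta_{\ell m}=(\sqrt t\,k_3/k_2+O(\sqrt\eta))u$ at extremal pairs. Finally, $\hat d_{\ell m}-d_{\ell m}=\Delta_{\ell m}/N+O(1/N)$ by (9), and $u\to\infty$. ∎

### D. End of the proof

Define

$$\gamma_\pm(t)=\Big(\frac{\sqrt t\,k_3}{2k_2^2}\pm C\sqrt\eta\Big)\frac uN=O(N^{-1/2}).$$

By Lemma 5, condition (b) of Lemma 4 holds for $\gamma_-$, and its reverse holds for $\gamma_+$. Since $\int_0^1\sqrt t\,dt=2/3$, in both cases

$$\sqrt{w(0)}=1+\Big(\frac{k_3}{6k_2^2}+O(\sqrt\eta)\Big)\frac uN .$$

Also $u^2/N\to2k_2r$. By (11), with probability tending to one,

$$\max W^0=\max\Xi-\mu+(1+O(\sqrt\eta))\chi r .$$

Fix $\eta$ so that the relative error is below $\delta/2$. Lemma 4, applied with $\mu\pm o(1)$ to account for (7), proves the two-sided bound of the theorem.

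It remains to prove (2). Let $s=\chi r/2$. At $p=0$ we have $\mu=0$, so $P_G(s/2)\to0$ by (11). At $p=N^{-1/5}$ the margin is at least of order $N^{3/5}$. Indeed, for UML, $\mu\sim\frac12Kp^2(1-K/M_0)$ when $K<N$, and $\mu\ge(1+o(1))p(K-N)$ when $K>N$. Hence $P_G(s/2)\to1$ at that power.

By continuity, some $p\in(0,N^{-1/5})$ gives $P_G(s/2)=1/2$, so that $\mu-s/2$ is the median of $\max\Xi$. For small $\eta$, $\operatorname{Var}\Xi_\ell=2k_2+O(\eta)\le3k_2$. By the Gaussian isoperimetric inequality [16], each one-sided deviation of $\max\Xi$ from its median by more than $y$ has probability at most $1-\Phi(y/\sqrt{3k_2})$. Therefore

$$P_G(0)-P_G(s)\ge2\Phi\Big(\frac{\chi r}{4\sqrt{3k_2}}\Big)-1 .$$

Since $P_{res}\le P_G(s)+o(1)$ and $4\sqrt3<7$, (2) follows.

## V. Conclusions

Under (A1) and (A2), the Gaussian formula of [1] is asymptotically exact for every subexponential family of competitors, and this range cannot be extended to any exponential rate. In the examples constructed here, the formula is too optimistic because it omits a skewness term proportional to $N^{-1}\log L$. Without separation, it can fail for UML with a single source.

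Theorem 2 concerns a selected finite family of competitors. We have not decided the case of all the local minima on $\Theta_K$ with $K$ proportional to $N$, where neighboring minima can violate (A2).

## Appendix A. Proof of Lemma 1

(i) With $\mathbf Z=N^{-1/2}\mathbf D\mathbf X$, the gradient is $2N^{-1/2}\mathbf D^H\mathbf Zf'(\mathbf Z^H\mathbf Z)$. The matrix $\mathbf Zf'(\mathbf Z^H\mathbf Z)$ is a block of $g(\mathbf H)$, where $g(y)=yf'(y^2)$ and $\mathbf H=\begin{pmatrix}0&\mathbf Z^H\\ \mathbf Z&0\end{pmatrix}$. Write $g(\mathbf H)=\int\hat g(v)e^{\mathrm iv\mathbf H}dv$. By Duhamel's formula, the $j$th derivative of $e^{\mathrm iv\mathbf H}$ has norm at most $|v|^j$. The claim follows because $\hat g$ decays rapidly.

(ii) The gradient of $N\,T(F,G)$ is

$$\frac N2\int_0^1\mathbb E_{\mathbf X'}\Big\{t\,\partial\nabla F(\mathbf X_t)[\nabla G(\mathbf X)]+\partial\nabla G(\mathbf X)[\nabla F(\mathbf X_t)]\Big\}dt .$$

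It has norm $O(N^{-1/2})$, and each further derivative gains a factor $N^{-1/2}$. The gradient of $Nh(F/N)$ is $h'(F/N)\nabla F$. Since $|\langle\mathbf A,\mathbf B\rangle|\le N\|\mathbf A\|\|\mathbf B\|$, the $j$th derivative of $F/N$ is $O(N^{-j/2})$. The product and chain rules complete the proof.

(iii) We have $\|\nabla F\|_F\le\sqrt N\|\nabla F\|\le C$. Apply Gaussian concentration to $F$ and to $N\,T(F,G)$.

(iv) Let $G$ be the regular part, and let $\phi(z)=\mathbb Ee^{zG}\ge1$ for $0\le z\le C\sqrt N$. By (3), $\phi'(z)=z\,\mathbb E[T(G,G)e^{zG}]$. The kernel is bounded, and it exceeds $\operatorname{Var}G+N^{-1/4}$ with probability at most $2e^{-cN^{3/2}}$. Also $\mathbb Ee^{2zG}\le e^{CN}$. By the Cauchy–Schwarz inequality, $\phi'\le z(\operatorname{Var}G+2N^{-1/4})\phi$. Integrate, include the Gaussian part, and apply Chernoff's bound with $z=y/s^2$.

## Appendix B. Proof of Lemma 2

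### A. Regularization

Let $\mathbf Z=N^{-1/2}\mathbf D_\ell\mathbf X$. It equals $N^{-1/2}\boldsymbol\Lambda_\ell^{1/2}$ times a standard $K\times N$ Gaussian matrix. With $n'=\max(K,N)$ and $d=|K-N|$, the smallest positive squared singular value of the latter matrix satisfies

$$\mathbb P[\lambda_{\min}\le y]\le\frac{(n'y)^{d+1}}{((d+1)!)^2}.$$

This follows by bounding $\lambda_i-\lambda_{\min}$ by $\lambda_i$ in the joint eigenvalue density, as in [17]. Thus $\mathbb P[s_{\min}(\mathbf Z)\le y]\le(Cy)^{2(d+1)}$. Also $\mathbb P[N^{-1/2}\|\mathbf X\|\ge C+y]\le e^{-cNy^2}$.

Consequently, every fixed moment of $\|\mathbf Z\|$ and $1/s_{\min}(\mathbf Z)$ is bounded for large $N$. Outside probability $e^{-(A+1)N}$, the positive eigenvalues of $\mathbf Z^H\mathbf Z$ lie in a fixed compact interval of $(0,\infty)$. Replace $\mathcal L_\ell$ by $\operatorname{tr}f(\mathbf Z^H\mathbf Z)$, where $f\in C_c^\infty(0,\infty)$ equals the logarithm on that interval.

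Regularize $J^C_\ell$ likewise, with a function equal to the identity on $[0,C]$. Its regularization, divided by $N$, stays in a compact interval of $(0,\infty)$ outside probability $2e^{-cN^2}$. Cut off the outer logarithm of $J^U_\ell$ away from that interval.

By Lemma 1, the resulting $\tilde J_\ell$ is regular. All fixed moments of $J_\ell$ and $\tilde J_\ell$ are polynomially bounded, so the cut-offs change them by exponentially small amounts.

The mean and covariance of $J^C$ are exactly $\bar J^C$ and $\Gamma^C$. The fixed moments of $J^C_\ell-\mathbb EJ^C_\ell$ and of $N/J^C_\ell$ are bounded. Taylor's formula therefore gives (4), as well as $\mathbb EJ_\ell^U=\tilde M\log\sigma_\ell^2+\mathbb E\mathcal L_\ell+O(1/N)$. It remains to compute the moments involving $\mathcal L_\ell$. We use integration by parts and the Poincaré inequality, as in [1], [18].

### B. Means

Let $(a,a')=(1,0)$ if $K<N$ and $(a,a')=(0,1)$ if $K>N$. Omitting the index $\ell$, define

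$$\begin{pmatrix}a\mathbf I_N&\mathbf Z^H\\ \mathbf Z&-a'\mathbf I_K\end{pmatrix}^{-1}=\begin{pmatrix}\mathbf G&\mathbf B^H\\ \mathbf B&-\boldsymbol\Omega\end{pmatrix}.$$

Then $\mathbf B^H$ is the pseudo-inverse of $\mathbf Z$, and $\nabla\mathcal L=2N^{-1/2}\mathbf D^H\mathbf B$. Moreover,

$$a\mathbf G+\mathbf Z^H\mathbf B=\mathbf I,\qquad \mathbf Z\mathbf B^H+a'\boldsymbol\Omega=\mathbf I,\qquad \mathbf Z\mathbf G=a'\mathbf B,\tag{13}$$

$$d\mathbf G=-\mathbf G\,d\mathbf Z^H\mathbf B-\mathbf B^Hd\mathbf Z\,\mathbf G,\qquad d\mathbf B=\boldsymbol\Omega\,d\mathbf Z\,\mathbf G-\mathbf B\,d\mathbf Z^H\mathbf B .$$

The norms of the blocks have bounded moments, which justifies integration by parts. By the Poincaré inequality, normalized traces of products of blocks and bounded matrices have variance $O(N^{-2})$. Expectations of products of two such traces therefore factorize up to $O(N^{-2})$. We write $\simeq$ for equality up to this order.

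Let $g=N^{-1}\mathbb E\operatorname{tr}\mathbf G$, which lies between two positive constants. Put $\omega=N^{-1}\mathbb E\operatorname{tr}[\boldsymbol\Lambda\boldsymbol\Omega]$ and $\bar{\boldsymbol\Omega}=(a'\mathbf I+g\boldsymbol\Lambda)^{-1}$. Integration by parts gives

$$\mathbb E[\mathbf Z^H\mathbf B]=\mathbb E\Big[\frac{\operatorname{tr}[\boldsymbol\Lambda\boldsymbol\Omega]}N\mathbf G\Big],\qquad \frac{\mathbb E[\mathbf X\mathbf B^H]}{\sqrt N}=\mathbb E\Big[\frac{\operatorname{tr}\mathbf G}N\mathbf D^H\boldsymbol\Omega\Big].\tag{14}$$

With (13), this yields $(a+\omega)g\simeq1$ and $N^{-1}\mathbb E\operatorname{tr}[\mathbf C\boldsymbol\Omega]\simeq N^{-1}\operatorname{tr}[\mathbf C\bar{\boldsymbol\Omega}]$ for bounded deterministic $\mathbf C$.

If $K>N$, it follows that $N^{-1}\operatorname{tr}[g\boldsymbol\Lambda(\mathbf I+g\boldsymbol\Lambda)^{-1}]\simeq1$. The left side has a derivative in $g$ bounded below on compact sets, and $c\le\tau\le C$ by (A1). Hence $g\simeq1/\tau$. In both regimes, therefore, $g\bar{\boldsymbol\Omega}\simeq(\boldsymbol\Lambda+\tau\mathbf I)^{-1}$ in norm.

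Now move $\boldsymbol\Lambda$ along the segment from $\mathbf I$ to $\boldsymbol\Lambda_\ell$. By (14), the derivative of $\mathbb E\mathcal L$ is

$$\mathbb E\operatorname{tr}[\boldsymbol\Lambda^{-1}\dot{\boldsymbol\Lambda}\mathbf Z\mathbf B^H]=\operatorname{tr}[\dot{\boldsymbol\Lambda}(\boldsymbol\Lambda+\tau\mathbf I)^{-1}]+O(1/N).$$

The main term is the derivative of $\bar{\mathcal L}$, since for $K>N$ the expression defining $\bar{\mathcal L}$ is stationary in $\tau$.

At $\boldsymbol\Lambda=\mathbf I$, Bartlett's decomposition gives $\mathbb E\mathcal L=\sum_{j=d+1}^{n'}\psi(j)-\tilde K\log N$, where $\psi$ is the digamma function. As $\psi(j)=\int_{j-1}^j\log y\,dy+O(j^{-2})$, this equals $\bar{\mathcal L}+O(1/N)$. Thus $\mathbb E\mathcal L_\ell=\bar{\mathcal L}_\ell+O(1/N)$.

### C. Covariances

The covariance identity and (14) give

$$\operatorname{Cov}(J^C_m,\mathcal L_\ell)=N^{-3/2}\operatorname{Re}\mathbb E\operatorname{tr}[\mathbf D_\ell\boldsymbol\Pi_m\mathbf X\mathbf B_\ell^H]\simeq N^{-1}\operatorname{tr}[\boldsymbol\Pi_m\mathbf Q_\ell].$$

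Next, evaluate the blocks with index $\ell$ at $\mathbf X$ and those with index $m$ at $\mathbf X_t$. Put $\mathbf E=\mathbf D_\ell\mathbf D_m^H$ and

$$v_1=N^{-1}\mathbb E\operatorname{tr}[\mathbf B_m^H\mathbf E^H\mathbf B_\ell],\qquad v_2=N^{-1}\mathbb E\operatorname{tr}[\mathbf G_\ell\mathbf G_m].$$

Take (13) with index $\ell$. Multiply its first identity by $\mathbf G_m$, and its third on the left by $\mathbf B_m^H\mathbf E^H\bar{\boldsymbol\Omega}_\ell$. Taking normalized traces and integrating by parts gives

$$(a+\omega_\ell)v_2-tg_mv_1\simeq g_m,\qquad v_1\simeq tv_2\,\frac{\operatorname{tr}[\mathbf E\bar{\boldsymbol\Omega}_m\mathbf E^H\bar{\boldsymbol\Omega}_\ell]}N\simeq\frac{t\,x_{\ell m}}{g_\ell g_m}v_2 .$$

Hence $v_1\simeq tx_{\ell m}(1+tv_1)$. By (A1), $0\le x_{\ell m}\le\|\mathbf Q_m\|\tilde K/N\le1-c$. Therefore

$$\operatorname{Cov}(\mathcal L_\ell,\mathcal L_m)=2\int_0^1\operatorname{Re}v_1\,dt\simeq\int_0^1\frac{2tx_{\ell m}}{1-t^2x_{\ell m}}dt=-\log(1-x_{\ell m}).$$

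Substitution in (4) gives (1) up to $O(1/N)$.

## Appendix C. Proof of Lemma 3

For each $m$ we construct a standard normal variable $\zeta_m$, jointly Gaussian with $\xi$, such that

$$\operatorname{Cov}(\xi_m-\xi_\ell,\zeta_m)\ge c\quad\text{for all }\ell\ne m.\tag{15}$$

This gives the variance bound. Furthermore, condition on the part of $\xi$ that is independent of $\zeta_0$. Then $\max_{\ell\ge1}(\xi_0-\xi_\ell+\bar J_0-\bar J_\ell)$ increases in $\zeta_0$ with slope at least $c$. It therefore has a bounded density, which gives the Lipschitz bound.

For CML, write $\xi_\ell=N^{-1/2}\langle\boldsymbol\Pi_\ell,\mathbf W\rangle$, with $\mathbf W$ standard Gaussian on the Hermitian matrices. Let $\mathbf F=\mathbf R^{-1/2}\mathbf P_m^\perp\mathbf R^{-1/2}$ and $\zeta_m=\langle\mathbf F,\mathbf W\rangle/\|\mathbf F\|_F$. Then $\|\mathbf F\|_F\le C\sqrt N$ and $\langle\boldsymbol\Pi_m-\boldsymbol\Pi_\ell,\mathbf F\rangle=\frac12\|\mathbf P_m-\mathbf P_\ell\|_F^2$. This proves (15).

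For UML, expand the logarithm in (1). All the resulting kernels are positive semidefinite. So $\xi$ has an independent summand with covariance $x_{\ell m}^2/2$, which we write as $(\sqrt2N)^{-1}\langle\mathbf Q_\ell\otimes\mathbf Q_\ell,\mathbf W\rangle$.

Let $\mathbf E$ be the projector onto the range of $\mathbf Q_m$, and put $\zeta_m=\langle\mathbf E\otimes\mathbf E,\mathbf W\rangle/K$. Since $\operatorname{tr}\mathbf Q_\ell=\tilde K$, the covariance in (15) is

$$\frac{\tilde K^2-(\operatorname{tr}[\mathbf Q_\ell\mathbf E])^2}{\sqrt2NK}\ge\frac cN\operatorname{tr}[\mathbf Q_\ell(\mathbf I-\mathbf E)].$$

We have $\mathbf Q_\ell\ge c\mathbf R^{1/2}\mathbf P_\ell\mathbf R^{1/2}$. Also $\mathbf I-\mathbf E\ge\nu\mathbf F$, because these two matrices have the same range and $\|\mathbf F\|\le1/\nu$. The last trace is thus at least $c\operatorname{tr}[\mathbf P_\ell\mathbf P_m^\perp]\ge cN$.

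## Appendix D. Proofs of Propositions 1 and 2

### A. Proposition 1

Near a competitor $\theta_\ell$, write $\boldsymbol\Lambda(\theta)=\mathbf I+\mathbf E$, where $\mathbf E=p\,\mathbf U(\theta)^H\mathbf P_0\mathbf U(\theta)\ge0$. A steering vector is orthogonal to a grid steering vector only at the other grid points. Hence, in a small neighborhood of $\theta_\ell$, $\mathbf E$ vanishes only at $\theta_\ell$. With $M_p=M-K+pK$,

$$\bar J^U(\theta)-\bar J^U_\ell=M_0\log\Big(1-\frac{\operatorname{tr}\mathbf E}{M_p}\Big)+\log\det(\mathbf I+\mathbf E)=\frac{pK}{M_p}\operatorname{tr}\mathbf E+O\big((\operatorname{tr}\mathbf E)^2\big).$$

This is positive for small nonzero $\mathbf E$.

### B. Proposition 2

Let $q(\theta)=|\mathbf a(\theta)^H\mathbf a(0)|^2\le(\pi/(N\theta))^2$. Up to a constant,

$$\bar J^U(\theta)=(N-1)\log\big(N-1+p(1-q)\big)+\log(1+pq).$$

This is strictly concave in $q$, with its maximum at $q=1/N$. Hence all the nulls $2\pi j/N$ of $q$ in $\Theta_1$ are competitors. Every other competitor is an endpoint or a sidelobe peak, and each sidelobe has exactly one peak.

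Thus $L\le2N$, and the competitors can be ordered so that $q_\ell=q(\theta_\ell)\le\min(1/4,C/\ell^2)$. Their margins satisfy

$$\bar J_\ell^U-\bar J_0^U=\tfrac12p^2(1-q_\ell^2)+o(p^2)\ge\frac{\log N}{3N}.$$

Represent the first term of (1) by the variables $N^{-1/2}\langle\boldsymbol\Pi_\ell/\sigma_\ell^2+\mathbf Q_\ell,\mathbf W\rangle$, and subtract the common variable $N^{-1/2}\langle\mathbf R,\mathbf W\rangle$ from every $\xi_\ell$. Since $\sigma_\ell^2=1+O(p/N)$,

$$\|\boldsymbol\Pi_\ell/\sigma_\ell^2+\mathbf Q_\ell-\mathbf R\|_F^2\le Cp^2(q_\ell^2+1/N).$$

Also $x_{\ell\ell}=1/N$. The remaining variables therefore have variances at most $CN^{-2}(1+q_\ell^2\log N)$, where $q_0=1$. Failure in the Gaussian model requires one of them to reach $(\log N)/(6N)$ in modulus. Hence

$$1-P_G(0)\le2\sum_{\ell=0}^L\Big(e^{-c\log^2N}+N^{-c(1+\ell)^4}\Big)\to0 .$$

For the actual cost, put $y(\theta)=N\mathbf a(\theta)^H\hat{\mathbf R}\mathbf a(\theta)/\operatorname{tr}\hat{\mathbf R}$. Up to a term independent of $\theta$,

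$$J^U(\theta)=(N-1)\log\frac{N-y}{N-1}+\log y=-\tfrac12(1+o(1))(y-1)^2\quad\text{as }y\to1,\ N\to\infty .$$

In probability, $\operatorname{tr}\hat{\mathbf R}=N+O(1)$ and $y(0)-1=(1+o(1))p$.

There are at least $N/2-2$ nulls in $\Theta_1$. At these points, the variables $N\mathbf a^H\hat{\mathbf R}\mathbf a$ are independent Gamma variables of shape $N$. By Cramér's moderate deviation theorem, the largest value of $y-1$ among them is $(1+o(1))\sqrt2\,p$ in probability. That null has cost $-(1+o(1))p^2$, against $-(1+o(1))p^2/2$ for the true DoA. Hence $P_{res}\to0$.

## References

[1] X. Mestre and P. Vallet, "On the resolution probability of conditional and unconditional maximum likelihood DoA estimation," arXiv:2008.00726, 2020.

[2] P. Stoica and A. Nehorai, "Performance study of conditional and unconditional direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

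[3] A. Renaux, P. Forster, E. Boyer and P. Larzabal, "Unconditional maximum likelihood performance at finite number of samples and high signal-to-noise ratio," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[4] F. Athley, "Threshold region performance of maximum likelihood direction of arrival estimators," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[5] C. D. Richmond, "Mean-squared error and threshold SNR prediction of maximum-likelihood signal parameter estimation with estimated colored noise covariances," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[6] V. Chernozhukov, D. Chetverikov and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Ann. Statist.*, vol. 41, 2013.

[7] X. Fang and Y. Koike, "High-dimensional central limit theorems by Stein's method," arXiv:2001.10917, 2020.

[8] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, "Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions," arXiv:2611.21474, 2026.

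[9] "High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap," arXiv:2612.39623, 2026.

[10] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, "Improved central limit theorem and bootstrap approximations in high dimensions," *Ann. Statist.*, vol. 50, 2022.

[11] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424, 2005.

[12] I. Nourdin, G. Peccati and F. G. Viens, "Comparison inequalities on Wiener space," arXiv:1306.2430, 2013.

[13] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[14] Y. Koike, "Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles," *Jpn. J. Stat. Data Sci.*, vol. 4, 2021.

[15] M. Suzuki and H. Chen, "Exact unconditional ML estimation of DOA," in *Proc. APSIPA ASC*, 2009, pp. 876–882.

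[16] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[17] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

[18] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, vol. 54, 2008.
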